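# Polynomial Questionnaires for Testing the Choquet Model and Eliciting its Utilities on Independent Criteria with Regular Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

The Choquet model of multicriteria preferences combines one utility function per criterion with a capacity that has exponentially many parameters. Incremental elicitation avoids determining all these parameters, but it takes the utilities and the validity of the model for granted. This paper shows that polynomially many pairwise comparisons suffice to test the model and to obtain utilities for it.

We assume that alternatives are drawn with independent continuous criteria, and that the unknown utilities are regular, in the sense that each spreads the alternatives over the whole utility scale. The capacity is unrestricted. We construct a non-adaptive questionnaire whose length is polynomial in the number $n$ of criteria and in $1/\varepsilon$. With probability at least $2/3$, whatever the decision maker's preferences, it either rejects the model or returns utilities for which some capacity explains all but a fraction $\varepsilon$ of her comparisons. With the same probability, it accepts a decision maker who follows such a model up to random response errors and a polynomially small fraction of arbitrary deviations. The bound concerns queries; the search over utilities may take exponential time.

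The proof rests on a local-to-global theorem. If a function is close to Choquet integrals with common regular utilities when only two criteria vary, then it is close to a single one, up to an affine change of scale. In contrast, at accuracy of order $1/n$, exponentially many observations are needed to elicit the capacity, or to test the model on independently sampled alternatives.

**Keywords:** multicriteria decision making, Choquet integral, capacity, utility elicitation, commensurateness, falsifiability, property testing.

## 1. Introduction

The Choquet integral is a standard model for preferences over alternatives evaluated on interacting criteria [1, 2]. Performances are first mapped to a common utility scale. They are then aggregated by means of a capacity, which assigns a weight to each of the $2^n$ coalitions of criteria. No Decision Maker (DM) can be asked for all these weights unless $n$ is small.

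Benabbou, Perny and Viappiani [3] showed how to solve choice, ranking and sorting problems without determining the capacity. Their procedures ask comparison queries until the minimax regret over the admissible capacities is small. The resulting guarantee has two premises: the common utility scale is already known, and the DM's preferences are indeed represented by a Choquet integral. Their queries are chosen so that no answer can contradict the model. They close by asking whether one can handle noisy answers and give the DM a chance to falsify the model, while keeping the questionnaire short.

Both premises seem expensive to check. The model has exponential VC dimension [4, 5], so a good fit on a small data set need not be evidence in its favor. Utilities and capacity are also entangled, because the utilities determine which coalitions enter the evaluation of an alternative. This has been an argument for learning them jointly [6]. Axiomatic characterizations are available [1, 7, 8], but they concern all alternatives at once. They do not say how many questions are needed to find a violation.

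We show that both premises can be checked with polynomially many comparisons, for independent continuous criteria and regular utilities. The questionnaire uses no reference levels, binary alternatives or numerical judgments, and it imposes no condition on the capacity. We are not aware of an earlier polynomial bound for testing the general model. Three tasks should be distinguished.

*Testing* means rejecting the model when it is far from the DM's preferences, and accepting it when it is very close. This takes polynomially many designed comparisons (Theorem 2), but exponentially many independently sampled alternatives (Proposition 5).

*Eliciting the utilities* means finding scales that some capacity completes into an accurate model. The same questionnaire does this (Theorem 2).

*Eliciting the whole model* means predicting almost all comparisons. At accuracy of order $1/n$, this takes exponentially many queries, even when the utilities are known (Proposition 5).

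Section 2 introduces the setting. Section 3 shows how to merge nearly consistent set functions into a monotone one. Section 4 reduces the validity of the model to that of its two-criteria sections. Section 5 presents the questionnaire and the lower bounds.

## 2. Background and notations

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of criteria. Alternatives are drawn from a known distribution under which the performances are independent and have continuous distributions. Replacing each performance by its quantile, we may assume that this distribution is uniform on $[0,1]^n$. Throughout, $X$ and $Y$ are independent uniform alternatives, and all functions are measurable.

### 2.1. Choquet models with unknown utilities

For $z\in[0,1]^n$, let $L_t(z)=\{i\in N: z_i>t\}$. For any set function $w:2^N\to\mathbb R$, let

$$C_w(z)=\int_0^1 w(L_t(z))\,dt,\qquad \partial_i w(A)=w(A\cup\{i\})-w(A\setminus\{i\}).$$

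If $z$ and $z'$ differ only on criterion $i$, then

$$C_w(z')-C_w(z)=\int_{z_i}^{z'_i}\partial_i w(L_t(z))\,dt. \tag{1}$$

**Definition 1.** A *capacity* is a set function $v$, nondecreasing for inclusion, with $v(\emptyset)=0$ and $v(N)=1$. A *utility profile* is a list $u=(u_1,\dots,u_n)$ of nondecreasing functions from $[0,1]$ to $[0,1]$. The associated *Choquet model* is $U(x)=C_v(u(x))$, where $u(x)=(u_1(x_1),\dots,u_n(x_n))$.

For a capacity, $\partial_i v$ takes values in $[0,1]$, and $|C_v(z)-C_v(z')|\le\max_i|z_i-z'_i|$.

**Definition 2.** Let $\Lambda,\gamma\ge1$. A utility profile is $(\Lambda,\gamma)$-*regular* if, for every $i$ and every interval $I\subseteq[0,1]$ of length $\ell$,

$$\ell^{\gamma}/\Lambda\ \le\ \mathbb P(u_i(X_i)\in I)\ \le\ \Lambda\,\ell^{1/\gamma}.$$

A model is regular if its utility profile is.

Increasing bijections of $[0,1]$ with slopes between $1/\Lambda$ and $\Lambda$ are $(\Lambda,1)$-regular. Power functions with exponents between $1/\gamma$ and $\gamma$ are $(\gamma,\gamma)$-regular. The parameters $\Lambda$ and $\gamma$ are given, and we usually omit them.

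For an accuracy $\varepsilon\in(0,1)$, we call a quantity *polynomial* if it is at most $(n\Lambda/\varepsilon)^C$, where $C$ depends only on $\gamma$. We write $a\lesssim b$ if $a$ is at most $b$ times a polynomial factor.

Regular models produce few near-ties.

**Proposition 1.** *For every regular model $U$ and every $a\ge0$,*

$$\mathbb P(|U(X)-U(Y)|\le a)\le\kappa(a):=n^2\Lambda(2na)^{1/\gamma}.$$

*Proof.* Almost surely, the components of $Z=u(X)$ are distinct. The partial derivatives of $C_v$ at $Z$ then sum to $1$, so one of them is at least $1/n$. Fix $i$, $Y$ and the components $Z_j$ with $j\ne i$. As a function of $z_i$, $C_v$ is affine on each of $n$ intervals. On an interval where its slope is at least $1/n$, it is within $a$ of $U(Y)$ on a subinterval of length at most $2na$. Apply Definition 2, and sum over the intervals and over $i$. □

We also use a standard inequality. Let $h$ be a function of independent variables, and let $h^{(i)}$ be its value after the $i$th variable is resampled. Replacing the variables one at a time by independent copies gives

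$$\mathbb E|h-\mathbb Eh|\le\sum_i\mathbb E|h-h^{(i)}|. \tag{2}$$

### 2.2. Preference queries

A query presents two alternatives $x$ and $y$. The DM selects $x$ with probability $p(x,y)=1-p(y,x)$, independently of her other answers. The function $p$ is arbitrary. In particular, we assume neither transitivity nor monotonicity.

**Definition 3.** The *disagreement* between the DM and a function $U$ is

$$\operatorname{dis}(U)=\mathbb P\Big(\big(p(X,Y)-\tfrac12\big)\big(U(X)-U(Y)\big)\le0\Big).$$

This is the fraction of pairs on which $U$ fails to reproduce her more frequent answer.

**Definition 4.** Let $0<\beta\le1/2$ and $\zeta\ge0$. The DM $(\beta,\zeta)$-*follows* $U$ if, outside a set of pairs of probability $\zeta$, she selects the alternative with the higher value with probability at least $\frac12+\beta|U(x)-U(y)|$.

This covers answers that are wrong with probability at most $1/3$. It also covers logit and probit responses, whose error rate tends to $1/2$ near indifference. On the exceptional pairs, the answers are unrestricted.

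## 3. From local to global consistency of set functions

A partial assignment of coalition weights that respects inclusion extends to a capacity; see Proposition 1 of [3]. We need a statistical counterpart of this fact. We will be given one set function for each utility level, reliable only on the coalitions that are typical at that level. The aim is to replace them all by a single monotone set function.

The difficulty is that a small family of coalitions may have a very large family of supersets. A few local violations could therefore hide many violations between distant levels. The next two propositions are used to exclude this.

A *product measure* on $2^N$ is the law of a random coalition that contains each criterion independently, with an *inclusion probability* in $(0,1)$.

### 3.1. Covering the violations

**Proposition 2.** *Let $\mu,\mu'$ be product measures, and let $\mathcal F,\mathcal G\subseteq2^N$. Suppose that the set $\mathcal V$ of pairs $(A,B)\in\mathcal F\times\mathcal G$ with $A\subseteq B$ is not empty. Then there exist $\theta>0$ and:*

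1. *families $\mathcal F'$ and $\mathcal G'$ with $\mu(\mathcal F')\le\theta$ and $\mu'(\mathcal G')\le\theta$, such that every $(A,B)\in\mathcal V$ has $A\in\mathcal F'$ or $B\in\mathcal G'$;*
2. *a probability distribution on $\mathcal V$ of the form $\pi(A,B)=a(A)\,b(B)\,\mathbf 1[A\subseteq B]$, whose marginals are pointwise at most $\mu/\theta$ and $\mu'/\theta$.*

*Proof.* Over nonnegative variables $x_A$ and $y_B$, minimize

$$\sum_{(A,B)\in\mathcal V}e^{-x_A-y_B}+\frac12\sum_{A\in\mathcal F}\mu(A)x_A+\frac12\sum_{B\in\mathcal G}\mu'(B)y_B.$$

The function is coercive, so the minimum is attained. Let $\theta/2$ be the value of the first sum at a minimizer. The optimality conditions give

$$\sum_{B:(A,B)\in\mathcal V}e^{-x_A-y_B}\le\mu(A)/2,$$

with equality when $x_A>0$. The symmetric statement holds for each $B$.

Hence $\mathcal F'=\{A:x_A>0\}$ and $\mathcal G'=\{B:y_B>0\}$ have measure at most $\theta$. Every term $e^{-x_A-y_B}$ is at most $1/2$, so $x_A$ and $y_B$ cannot both vanish. Finally, take $\pi(A,B)=2e^{-x_A-y_B}/\theta$ on $\mathcal V$. □

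We now move from $A$ to $B$ one criterion at a time. For $R\subseteq N$, define the intermediate coalition

$$H_R=(B\cap R)\cup(A\setminus R).$$

Let $\mu_R$ be the product measure that follows $\mu'$ on $R$ and $\mu$ elsewhere. The product form of $\pi$ prevents $H_R$ from concentrating on a small family.

**Proposition 3.** *Let $(A,B)$ have the distribution $\pi$ of Proposition 2. For all $R\subseteq N$ and $\mathcal B\subseteq2^N$,*

$$\pi(H_R\in\mathcal B)\le\big(\mu_R(\mathcal B)/\theta^2\big)^{1/4}.$$

*Proof.* Write $A=(A_1,A_2)$ and $B=(B_1,B_2)$ for the parts in $R$ and in $N\setminus R$. Let $H=H_R=(B_1,A_2)$ and $H'=H_{N\setminus R}=(A_1,B_2)$. We write $\pi(\cdot)$ for the marginal probability of the displayed variables, evaluated at their realized values.

The weight $a(A)b(B)\mathbf 1[A_1\subseteq B_1]\mathbf 1[A_2\subseteq B_2]$ factorizes when $H$ is fixed, so $A_1$ and $B_2$ are independent given $H$. Likewise, $A_2$ and $B_1$ are independent given $H'$. Therefore

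$$\pi(A,B)\,\pi(H)=\pi(A,B_1)\,\pi(A_2,B),\qquad \pi(A,B)\,\pi(H')=\pi(A,B_2)\,\pi(A_1,B). \tag{3}$$

Consider the four random variables

$$\xi_1=\frac{\pi(A,B_1)\pi(A,B_2)}{\pi(A)\pi(A,B)},\qquad \xi_2=\frac{\pi(A_1,B)\pi(A_2,B)}{\pi(B)\pi(A,B)},$$

$$\xi_3=\frac{\mu_{N\setminus R}(H')}{\pi(H')},\qquad \xi_4=\frac{\mu_R(H)}{\pi(H)}\,\mathbf 1[H\in\mathcal B].$$

Summing over the support of $\pi$ shows that $\xi_1,\xi_2,\xi_3$ have expectation at most $1$, and that $\mathbb E\xi_4\le\mu_R(\mathcal B)$. Since $\mu_R(H)\,\mu_{N\setminus R}(H')=\mu(A)\mu'(B)$, Equation (3) gives

$$\xi_1\xi_2\xi_3\xi_4=\frac{\mu(A)\mu'(B)}{\pi(A)\pi(B)}\,\mathbf 1[H\in\mathcal B]\ \ge\ \theta^2\,\mathbf 1[H\in\mathcal B].$$

Take fourth roots and expectations, and apply Hölder's inequality. □

### 3.2. Merging set functions across levels

**Proposition 4.** *Let $\mu_1,\dots,\mu_K$ be product measures whose inclusion probabilities $q_{ik}$ are nonincreasing in $k$. Assume that every product measure with inclusion probabilities between those of $\mu_k$ and $\mu_{k+1}$ is pointwise at most $2\min(\mu_k,\mu_{k+1})$. Given $g_1,\dots,g_K:2^N\to[0,1]$, let*

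$$\eta=\sum_{k}\mathbb E_{\mu_k}\Big[\sum_{i\in N}\max(-\partial_i g_k,0)+\sum_{l:|l-k|=1}|g_k-g_l|\Big].$$

*Then there is a nondecreasing $w:2^N\to[0,1]$ such that, for every $k$,*

$$\mathbb E_{\mu_k}|w-g_k|\le3K^3(n+1)^2\sqrt\eta.$$

*Proof.* Suppose first that the $g_k$ take values in $\{0,1\}$. Let $\mathcal B_k$ consist of the coalitions $A$ with $g_k(A)=1$ such that $g_k(A\cup\{i\})=0$ for some $i$, or $g_l(A)=0$ for some $l=k\pm1$. Then $\mu_k(\mathcal B_k)\le\eta$.

Fix two levels $k$ and $l$, in either order and possibly equal. Apply Proposition 2 to $\mu_k$, $\mu_l$, $\mathcal F=\{g_k=1\}$ and $\mathcal G=\{g_l=0\}$. Call the resulting families $\mathcal F_{kl}$ and $\mathcal G_{kl}$, and take them empty if $\mathcal V$ is empty. We claim that

$$\theta\le K^2(n+1)^2\sqrt{2\eta}. \tag{4}$$

Let $k=k_0,k_1,\dots,k_r=l$ be the consecutive levels from $k$ to $l$. If $k=l$, take $r=1$ and $k_0=k_1=k$. Draw $(A,B)$ from $\pi$. Independently, give each criterion an independent time $\sigma_i\in\{1,\dots,r\}$ with

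$$\mathbb P(\sigma_i\le s)=\frac{q_{ik_s}-q_{ik}}{q_{il}-q_{ik}}.$$

If the denominator vanishes, take $\sigma_i=1$.

Start from coalition $A$ at level $k_0$. In round $s$, examine the criteria in order, add those of $B\setminus A$ with $\sigma_i=s$, and then move to level $k_s$. This walk ends at coalition $B$ and level $l$. Since $g_k(A)=1$ and $g_l(B)=0$, it must visit $\mathcal B_{k_{s-1}}$ during some round $s$.

After $j\in\{0,\dots,n\}$ criteria have been examined in round $s$, the current coalition is $H_R$, where

$$R=\{i:\sigma_i<s\}\cup\{i\le j:\sigma_i=s\}.$$

The average of $\mu_R$ over the times $\sigma_i$ is a product measure. Its inclusion probabilities are $q_{ik_s}$ for $i\le j$ and $q_{ik_{s-1}}$ for $i>j$, so it is at most $2\mu_{k_{s-1}}$. By Proposition 3 and Jensen's inequality,

$$\mathbb P(H_R\in\mathcal B_{k_{s-1}})\le(2\eta/\theta^2)^{1/4}.$$

There are at most $K(n+1)$ pairs $(s,j)$, and these probabilities sum to at least $1$. This proves (4).

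Now set $w(B)=1$ if, for some $k$, $B$ contains a coalition $A\notin\bigcup_l\mathcal F_{kl}$ with $g_k(A)=1$. Set $w(B)=0$ otherwise. This function is nondecreasing. If $g_l(B)=1$ and $w(B)=0$, then $B\in\bigcup_k\mathcal F_{lk}$. If $g_l(B)=0$ and $w(B)=1$, then $B\in\bigcup_k\mathcal G_{kl}$. Hence

$$\mu_l(w\ne g_l)\le2K^3(n+1)^2\sqrt{2\eta}\le3K^3(n+1)^2\sqrt\eta.$$

For general $g_k$, apply this result to the functions $\mathbf 1[g_k>y]$ for each $y\in[0,1]$, and integrate the resulting functions over $y$. Only finitely many different cases occur. The corresponding values of $\eta$ integrate to the original one, so Jensen's inequality concludes the proof. □

## 4. Choquet models and their two-criteria sections

A *section* is obtained by fixing all performances except two, say on criteria $i$ and $j$. Write $X_{-ij}$ for the fixed part. Once $u$ is given, the fixed criteria have at most $n-1$ distinct level sets. The Choquet integral on a section therefore involves fewer than $4n$ coalitions, and can be fitted from a small sample.

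**Definition 5.** The *section error* of $f:[0,1]^n\to[0,1]$ for the profile $u$ and the criteria $i\neq j$ is

$$e_{ij}(f,u)=\mathbb E\Big[\min_v\ \mathbb E\big[\,|f(X)-C_v(u(X))|\ \big|\ X_{-ij}\big]\Big],$$

where the minimum is over all capacities.

Each section has its own capacity, and no agreement between these capacities is required. The next theorem shows that one capacity can nevertheless replace them all.

**Theorem 1.** *For every $\gamma\ge1$ there is a constant $C$ with the following property. Let $u$ be $(\Lambda,\gamma)$-regular, let $f:[0,1]^n\to[0,1]$, and let $\varepsilon\in(0,1)$. Suppose that*

$$e_{ij}(f,u)\le\big(\varepsilon/(n\Lambda)\big)^{C}\quad\text{for all }i\ne j.$$

*Then there are a capacity $v$ and numbers $c\in\mathbb R$ and $\lambda\in[0,3n]$ such that*

$$\mathbb E\,\big|f(X)-c-\lambda\,C_v(u(X))\big|\le\varepsilon.$$

The proof is given in the Appendix. It reads the marginal contribution of a criterion from the slope of $f$ at a given utility level. The sections show that this slope depends, approximately, only on the coalition of criteria above that level. They also show that the slopes can be integrated into one set function per level. Proposition 4 then merges these set functions.

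**Example 1.** The affine change of scale cannot be omitted. Let $u$ be the identity and $f\equiv1/2$. On a section, $f$ is a weighted mean of the fixed performances, unless these all lie on the same side of $1/2$. Thus $e_{ij}(f,u)\le2^{3-n}$. By Proposition 1, however, the mean distance from $f$ to any $C_v$ is at least an inverse polynomial in $n$.

This freedom is harmless for preferences, since a positive affine change of scale does not affect comparisons.

## 5. Testing the model and eliciting the utilities

### 5.1. The questionnaire

Sections can be drawn without knowing the utilities. The same answers can therefore be used to examine every candidate profile. There are exponentially many candidates at a given precision, but the sample size depends only on the logarithm of their number.

*Parameters.* Given $n,\Lambda,\gamma,\varepsilon$ and $\beta$, choose successively:

- $a>0$ with $\kappa(a)=\varepsilon/20$, and $\varepsilon'=a\varepsilon/40$;
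- the bound $\delta\le\varepsilon'$ on section errors that Theorem 1 requires for accuracy $\varepsilon'$;
- $\zeta=(\delta/(50n))^2$ and $s=\lceil\zeta^{-2}\rceil$;
- $b>0$ with $\kappa(b)=\zeta$, and the least odd integer $r\ge\ln(1/\zeta)/(2\beta^2b^2)$.

The quantities $1/a$, $1/\delta$, $1/\zeta$, $s$ and $\beta^2r$ are polynomial. A polynomial sample size $m$ is fixed in the proof of Theorem 2.

*Scores.* A *duel* between two alternatives repeats the comparison query $r$ times and takes the majority. The *score* $T(x)$ is the fraction of $s$ duels that $x$ wins against fresh uniform alternatives. A function $\varphi:\{0,1/s,\dots,1\}\to[0,1]$, to be fitted, converts scores into overall values.

*Candidate utilities.* Record a utility profile by rounding the values $u_i(0),u_i(1/s),\dots,u_i(1)$ down to multiples of $1/s$. Let $\mathcal U$ contain one regular profile for each record that a regular profile can have. Then $|\mathcal U|\le(s+1)^{n(s+1)}$. Two nondecreasing functions with the same record are at mean distance at most $2/s$. Hence every regular $u$ has a representative $u'\in\mathcal U$ with

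$$\mathbb E|C_v(u(X))-C_v(u'(X))|\le2n/s\quad\text{for every capacity }v. \tag{5}$$

Finally, let $\psi(y)=\max(1-y/a,\,0)$.

---

**Algorithm 1: Testing by sections**

1. For each pair $i<j$, draw $m$ independent values of $X_{-ij}$. In each resulting section, draw $m$ independent uniform alternatives.
2. Draw $m$ independent pairs of uniform alternatives, and run a duel on each pair.
3. Obtain a score for every alternative drawn in Steps 1 and 2.
4. Search for $u\in\mathcal U$, a function $\varphi$ and one capacity per section such that:
   - for each pair $i<j$, the average of $|\varphi(T(x))-C_v(u(x))|$ over its $m^2$ alternatives is at most $\delta/2$, where $v$ is the capacity of the section of $x$;
   - the average of $\psi\big(\varphi(T(x^+))-\varphi(T(x^-))\big)$ over the duels of Step 2 is at most $\varepsilon/5$, where $x^+$ is the winner and $x^-$ the loser.
5. Return such a profile $u$ if one exists. Otherwise reject the model.

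---

For a fixed $u$, Step 4 is a linear program of polynomial size. Indeed, it suffices to impose normalization and monotonicity on the fewer than $4n$ coalitions relevant to each section, which include $\emptyset$ and $N$. These values extend to a capacity by giving every coalition the largest value assigned to one of its subsets. If the regular profile $u$ is known in advance, one may take $\mathcal U=\{u\}$ and solve a single linear program.

### 5.2. Guarantee

**Theorem 2.** *For every $\gamma\ge1$ there is a constant $C$ with the following property. For all $n\ge2$, $\Lambda\ge1$, $\varepsilon\in(0,1)$ and $\beta\in(0,1/2]$, Algorithm 1 asks at most*

$$\beta^{-2}(n\Lambda/\varepsilon)^C$$

*comparison queries, all chosen before any answer is known. For every DM, both statements below hold with probability at least $2/3$.*

1. *If the algorithm returns $u$, then $u$ is $(\Lambda,\gamma)$-regular and there is a capacity $v$ with $\operatorname{dis}(C_v\circ u)<\varepsilon$. In particular, the algorithm rejects if every regular model has disagreement at least $\varepsilon$.*
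2. *If the DM $\big(\beta,(\varepsilon/(n\Lambda))^C\big)$-follows some $(\Lambda,\gamma)$-regular Choquet model, then the algorithm returns a profile.*

*Proof.* Let $X^+$ and $X^-$ be the winner and the loser of a duel between $X$ and $Y$. For an evaluation $h$, possibly randomized like $\varphi\circ T$, define

$$\operatorname{err}(h)=\mathbb P\big(h(X^+)\le h(X^-)\big),\qquad \operatorname{loss}(h)=\mathbb E\,\psi\big(h(X^+)-h(X^-)\big).$$

Then

$$\operatorname{err}(h)\le\operatorname{loss}(h),\qquad|\operatorname{loss}(h)-\operatorname{loss}(h')|\le\frac2a\,\mathbb E|h(X)-h'(X)|. \tag{6}$$

Define $e_{ij}(\varphi\circ T,u)$ as in Definition 5, including the randomness of $T$ in the inner expectation.

*Estimation.* For a sufficiently large polynomial $m$, the following hold with probability at least $2/3$, simultaneously for all $u\in\mathcal U$, all $\varphi$ and all $i<j$:

- the first average of Step 4, minimized over the capacities, is within $\delta/4$ of $e_{ij}(\varphi\circ T,u)$;
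- the second average is within $\varepsilon/20$ of $\operatorname{loss}(\varphi\circ T)$.

To see this, note that all summands are bounded by $2/a$. They are also $(2/a)$-Lipschitz, for the maximum norm, in the $s+1$ values of $\varphi$ and the fewer than $4n$ relevant capacity values. It is therefore enough to consider finite nets of these values. The logarithms of the sizes of these nets, and of $|\mathcal U|$, are polynomial.

Condition first on the sections. Hoeffding's inequality and a union bound show that, in every section, the minimum of the empirical error is within $\delta/8$ of the minimum of the conditional expected error. For fixed $(u,\varphi,i,j)$, the latter minima are independent across the $m$ sections and have mean $e_{ij}(\varphi\circ T,u)$. A second application puts their average within $\delta/8$ of this mean. A third application handles the duels of Step 2. We choose $m$ so that each application fails with probability at most $1/9$.

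The number of queries is at most $r\big(s(n^2m^2+2m)+m\big)$, which has the required form. From now on, assume that the estimates hold.

*Statement 1.* Suppose that $u$ and $\varphi$ pass Step 4. Then all $e_{ij}(\varphi\circ T,u)$ are at most $\delta$, and $\operatorname{loss}(\varphi\circ T)\le\varepsilon/4$.

Let $f(x)=\mathbb E\,\varphi(T(x))$. Jensen's inequality gives $e_{ij}(f,u)\le\delta$. Comparing both $f$ and $\varphi\circ T$ with the best fit to $\varphi\circ T$ on each section gives $\mathbb E|\varphi(T(X))-f(X)|\le2\delta$.

By Theorem 1, there are a model $U=C_v\circ u$ and a function $h=c+\lambda U$, with $\lambda\ge0$, such that

$$\mathbb E|\varphi(T(X))-h(X)|\le2\delta+\varepsilon'\le3\varepsilon'.$$

Since $\lambda\ge0$, Equation (6) yields

$$\operatorname{err}(U)\le\operatorname{err}(h)\le\frac\varepsilon4+\frac{6\varepsilon'}a<\frac\varepsilon2.$$

On a pair counted in $\operatorname{dis}(U)$, the event $U(X^+)\le U(X^-)$ has probability at least $1/2$. Hence $\operatorname{dis}(U)\le2\operatorname{err}(U)<\varepsilon$.

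*Statement 2.* Take $C$ large enough that $(\varepsilon/(n\Lambda))^C\le\zeta$. Suppose that the DM $(\beta,\zeta)$-follows a regular model $U=C_v\circ u$. By Proposition 1 and Hoeffding's inequality,

$$\operatorname{err}(U)\le\zeta+\kappa(b)+e^{-2r\beta^2b^2}\le3\zeta.$$

Let $F$ be the distribution function of $U(X)$. It is continuous by Proposition 1, so $V=F(U(X))$ is uniform on $[0,1]$. Given $X$, the number $V$ is the probability that $X$ is better than a uniform alternative according to $U$. Therefore

$$\mathbb E|T(X)-V|\le\operatorname{err}(U)+s^{-1/2}\le4\zeta.$$

Let $\varphi$ be the quantile function of $U(X)$, extended to a nondecreasing function from $\mathbb R$ to $[0,1]$. Then $\varphi(V)=U(X)$ almost surely. With $\omega=2\sqrt\zeta$, we obtain

$$\mathbb E|\varphi(T(X))-U(X)|\le\mathbb P(|T(X)-V|>\omega)+\mathbb E\big[\varphi(V+\omega)-\varphi(V-\omega)\big]\le3\omega.$$

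Let $u'$ be the representative of $u$ in $\mathcal U$. Using the capacity $v$ in every section, and Equation (5),

$$e_{ij}(\varphi\circ T,u')\le3\omega+2n/s\le\delta/4.$$

Moreover, $\operatorname{loss}(U)\le(2/a)\operatorname{err}(U)+\kappa(a)$. Equation (6) then gives

$$\operatorname{loss}(\varphi\circ T)\le\frac{6\zeta}a+\frac\varepsilon{20}+\frac{6\omega}a\le\frac\varepsilon{10}.$$

By the estimates above, $u'$ and $\varphi$ pass Step 4. □

The guarantee carries over to finite decision problems. Let $U=C_v\circ u$ be the model in Statement 1, and draw $M$ new independent alternatives. With probability at least $1-\binom M2\varepsilon$, the DM's more frequent answers agree with $U$ on all their pairs. On that event, her best alternative and her ranking are those of a Choquet integral on the returned scales. So is any sorting defined by comparison with some of these alternatives. This is the premise needed to apply regret-based elicitation to comparisons among them. With $\varepsilon$ of order $M^{-2}$, the questionnaire remains polynomial in $n$ and $M$.

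### 5.3. Lower bounds

Theorem 2 cannot be obtained by learning a model and then validating it. Nor can the sections be replaced by an ordinary random sample. The proof of the following proposition is given in the Appendix.

**Proposition 5.** *Let $n\ge4$ be even, $D=\binom n{n/2}$ and $\varepsilon=1/(600n)$.*

1. *Consider error-free DMs who follow a Choquet model with identity utilities. Any procedure, adaptive or not, that outputs with probability at least $2/3$ a function of disagreement at most $\varepsilon$ needs at least $0.18D-1$ queries in the worst case.*
2. *Fix $\Lambda$ and $\gamma$, and let $n$ be sufficiently large. Any procedure with the two guarantees of Theorem 2 that only observes comparisons within a sample of independent uniform alternatives needs at least $\sqrt D/2$ alternatives.*

## 6. Discussion and conclusions

For independent continuous criteria and regular utilities, the Choquet model can be tested, and its utility scales elicited, with polynomially many noisy comparisons. At accuracy of order $1/n$, the capacity itself remains exponentially hard to elicit. In this setting, the result answers the falsification question of [3] in terms of query complexity. It also supplies the common scale assumed there.

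The closest work on the structure of the model is axiomatic. Labreuche [7] and Timonin [8] characterize the Choquet model without assuming commensurate criteria. The idea that commensurateness is revealed by changes in marginal trade-offs comes from this line of work. The trade-off method of Wakker and Deneffe [9] elicits a common utility without knowing the decision weights, assuming that the model holds. Exact passages from local to global additive representations appear in [10]. Chambers and Echenique [11] derive approximate representations for other models from axioms that hold approximately everywhere. Theorem 1 requires only a small average error, which can be estimated by sampling.

The method borrows from property testing. Checking a global structure on random planes is familiar from low-degree tests [12], and accepting nearly correct objects is tolerant testing [13]. Covers of violated pairs, and paths between comparable sets, are standard in monotonicity testing [14, 15]. Proposition 3 plays the role of the routing theorem of Lehman and Ron [15] for criteria with different distributions. Proposition 2 is a form of matrix scaling [16]. The use of the middle layer of coalitions in Proposition 5 follows the VC dimension bounds of [4, 5].

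The result has several limits. The exponent is large and has not been optimized, so the questionnaire is not yet a practical interview protocol. The tolerated fraction of arbitrary deviations is polynomially smaller than $\varepsilon$. The search over unknown utilities is exhaustive. Finally, the returned utilities need not be the DM's own, which are not always identifiable. What is guaranteed is that some capacity completes them into an accurate model.

A first direction for further work is to find the utilities in polynomial time. A second is to treat correlated or discrete criteria, and utilities that cover only part of the scale. Our proof uses the fact that every criterion can be observed at every utility level. We do not know whether polynomial testing remains possible without it.

## Appendix

**Proof of Theorem 1.** Suppose that all section errors are at most $\delta\in(0,1)$, and write $Z=u(X)$. For $i\ne j$, choose a capacity $v^{ij}=v^{ji}$, depending only on $X_{-ij}$, such that

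$$\mathbb E|f(X)-C_{v^{ij}}(Z)|\le2\delta. \tag{7}$$

Choosing from a countable dense set of capacities makes this choice measurable. None of the factors hidden in $\lesssim$ below depends on $\delta$.

*Step 1: utility levels.* Let

$$\tau=\frac{\varepsilon}{14n^2},\qquad\rho=\frac{\tau^\gamma}{\Lambda},\qquad K=\lceil(4n\Lambda/\rho)^\gamma\rceil.$$

Divide $[\tau,1-\tau]$ into equal intervals $I_1,\dots,I_K$, in increasing order. By regularity, $\mathbb P(Z_i\in I_k)\le\rho/(4n)$. Moreover, $Z_i$ lies below $\tau$ with probability at least $\rho$, and above $1-\tau$ with probability at least $\rho$.

Let $E_k$ be the event that no $Z_i$ lies in $I_k$. Its complement has probability at most $\rho/4\le\tau$. Write $\mathbb E_k$ for expectation conditional on $E_k$. The criteria remain independent under this conditioning.

Let $S_k$ be the set of criteria whose utility lies above $I_k$. Its law given $E_k$ is a product measure $\mu_k$. The inclusion probability $q_{ik}$ lies between the values of $\mathbb P(Z_i>t)$ at the two ends of $I_k$. Hence $q_{ik}$ is nonincreasing in $k$ and belongs to $[\rho,1-\rho]$.

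A product measure whose inclusion probabilities are within $\rho/(2n)$ of those of $\mu_k$ is pointwise at most

$$\big(1+\tfrac1{2n}\big)^n\mu_k\le2\mu_k. \tag{8}$$

This applies to $\mu_{k\pm1}$, to the intermediate measures in Proposition 4, and to the law of $L_t(Z)$ for $t\in I_k$.

*Step 2: marginal contributions.* Let $I_k^-$ and $I_k^+$ be the lower and upper thirds of $I_k$. Define

$$D_{ik}(x)=\frac{\mathbb E[f(x_{-i},X_i)\mid Z_i\in I_k^+]-\mathbb E[f(x_{-i},X_i)\mid Z_i\in I_k^-]}{\mathbb E[Z_i\mid Z_i\in I_k^+]-\mathbb E[Z_i\mid Z_i\in I_k^-]}.$$

This function does not depend on $x_i$. The denominator is at least $1/(6K)$, and each conditioning event has probability at least $(6K)^{-\gamma}/\Lambda$.

On $E_k$, Equation (1) shows that $C_{v^{ij}}$ is affine in $z_i\in I_k$, with slope $\partial_iv^{ij}(S_k)$. Since $v^{ij}$ does not depend on $X_i$, Equation (7) gives

$$\mathbb E_k|D_{ik}(X)-\partial_iv^{ij}(S_k)|\lesssim\delta\qquad(j\ne i). \tag{9}$$

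Given $E_k$ and $S_k$, the criteria are independent. Resampling $X_j$ under this conditioning changes neither $S_k$ nor $v^{ij}$. By (9), the resulting expected absolute change in $D_{ik}$ is $\lesssim\delta$. Applying (2) conditionally, we obtain

$$\mathbb E_k\big|D_{ik}-\mathbb E_k[D_{ik}\mid S_k]\big|\lesssim\delta.$$

Let $d_{ik}(A)$ be $\mathbb E_k[D_{ik}\mid S_k=A]$ truncated to $[0,1]$. It does not depend on whether $i\in A$. Since $\partial_iv^{ij}$ takes values in $[0,1]$, we have

$$\mathbb E_k|d_{ik}(S_k)-\partial_iv^{ij}(S_k)|\lesssim\delta\qquad(j\neq i). \tag{10}$$

We draw two consequences. First, (10) remains valid with $S_k$ replaced by $S_k\cup\{j\}$ or by $S_k\setminus\{j\}$. This costs a factor $1/\rho$, because $v^{ij}$ does not depend on $X_j$. Exchanging $i$ and $j$, and using $\partial_j\partial_iv^{ij}=\partial_i\partial_jv^{ji}$, we get

$$\mathbb E_{\mu_k}|\partial_jd_{ik}-\partial_id_{jk}|\lesssim\delta. \tag{11}$$

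Second, $S_k=S_{k+1}$ on $E_k\cap E_{k+1}$. Given $E_k$ and any value of $S_k$, each criterion of $S_k$ falls in $I_{k+1}$ with probability at most $1/(4n)$. Thus $E_{k+1}$ has conditional probability at least $3/4$. Applying (10) at levels $k$ and $k+1$ gives

$$\mathbb E_{\mu_k}|d_{ik}-d_{i,k+1}|\lesssim\delta. \tag{12}$$

*Step 3: integration at each level.* Fix $k$. Let $\Pi_j$ denote conditional expectation under $\mu_k$ given $A\cap\{1,\dots,j\}$, and let $\chi_j(A)=\mathbf 1[j\in A]-q_{jk}$. Every set function $h$ satisfies

$$\Pi_jh-\Pi_{j-1}h=\chi_j\,\Pi_{j-1}\partial_jh.$$

Define

$$g_k^0=\sum_{j\in N}\chi_j\,\Pi_{j-1}d_{jk}.$$

Then $|g_k^0|\le n$ and $\mathbb E_{\mu_k}g_k^0=0$. Since $\Pi_id_{ik}=\Pi_{i-1}d_{ik}$, we have

$$\partial_ig_k^0=\Pi_{i-1}d_{ik}+\sum_{j>i}\chi_j\,\Pi_{j-1}\partial_id_{jk},$$

$$d_{ik}=\Pi_{i-1}d_{ik}+\sum_{j>i}\chi_j\,\Pi_{j-1}\partial_jd_{ik}.$$

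By (11), it follows that

$$\mathbb E_{\mu_k}|\partial_ig_k^0-d_{ik}|\lesssim\delta. \tag{13}$$

Now let $g_k=g_k^0+c_k$, where $c_1=0$ and $c_{k+1}=c_k-\mathbb E_{\mu_k}g_{k+1}^0$. In the definition of $g_{k+1}^0$, the factor multiplying $\chi_j$ lies in $[0,1]$ and does not depend on criterion $j$. Hence

$$0\le\mathbb E_{\mu_k}g_{k+1}^0\le\sum_j(q_{jk}-q_{j,k+1}).$$

Summing over $k$ gives $c_k\in[-n,0]$, so every $g_k$ takes values in $[-2n,n]$.

By construction, $g_{k+1}-g_k$ has mean zero under $\mu_k$. Equations (2), (8), (12) and (13) therefore yield

$$\mathbb E_{\mu_k}|g_{k+1}-g_k|\le\sum_i\mathbb E_{\mu_k}|\partial_ig_{k+1}-\partial_ig_k|\lesssim\delta.$$

By (8), the same bound holds under $\mu_{k+1}$. Since $d_{ik}\ge0$, Equation (13) also gives $\mathbb E_{\mu_k}\max(-\partial_ig_k,0)\lesssim\delta$.

*Step 4: a single set function.* Apply Proposition 4 after rescaling $[-2n,n]$ to $[0,1]$. We obtain a nondecreasing $w:2^N\to[-2n,n]$ with $\mathbb E_{\mu_k}|w-g_k|\lesssim\sqrt\delta$ for every $k$. Any set function $h$ satisfies $\mathbb E_{\mu_k}|\partial_ih|\le\mathbb E_{\mu_k}|h|/\rho$. Together with (13), this gives

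$$\mathbb E_{\mu_k}|\partial_iw-d_{ik}|\lesssim\sqrt\delta. \tag{14}$$

*Step 5: comparison with $f$.* Let $h=f(X)-C_w(Z)$. Fix $i$ and any $j\ne i$. Resampling $X_i$ leaves $v^{ij}$ unchanged, so Equations (1) and (7) give

$$\mathbb E|h-h^{(i)}|\le4\delta+\int_0^1\mathbb E\big|\partial_iv^{ij}(L_t(Z))-\partial_iw(L_t(Z))\big|\,dt.$$

The levels outside $[\tau,1-\tau]$ contribute at most $6n\tau$. For $t\in I_k$, compare both terms with $d_{ik}(L_t(Z))$:

- By (8) and (14), its mean distance to $\partial_iw(L_t(Z))$ is $\lesssim\sqrt\delta$.
- On $E_k$ we have $L_t(Z)=S_k$, and (10) bounds its distance to $\partial_iv^{ij}(L_t(Z))$. Outside $E_k$ both quantities lie in $[0,1]$, which contributes at most $\tau$.

Summing over $i$ and applying (2), we find a polynomial factor $P$ such that

$$\mathbb E|h-\mathbb Eh|\le7n^2\tau+P\sqrt\delta=\varepsilon/2+P\sqrt\delta.$$

This is at most $\varepsilon$ when $\delta=(\varepsilon/(n\Lambda))^C$ and $C$ is large enough in terms of $\gamma$.

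Finally, write $w=w(\emptyset)+\lambda v$, where $\lambda=w(N)-w(\emptyset)\in[0,3n]$ and $v$ is a capacity, arbitrary if $\lambda=0$. The theorem follows with $c=\mathbb Eh+w(\emptyset)$. □

**Proof of Proposition 5.** Let $\sigma$ assign a bit to each of the $n!$ orderings of the criteria. Let $U_\sigma(x)$ be the upper median of the components of $x$ if the ordering of $x$ has bit $1$, and their lower median otherwise. We consider the error-free DM who compares alternatives by $U_\sigma$.

Call $\sigma$ *simple* if its bit depends only on the set of the $n/2$ best criteria. There are $2^D$ simple assignments. For each of them, $U_\sigma$ is a Choquet integral. Its capacity is $0$ below size $n/2$, is $1$ above that size, and is given by $\sigma$ at size $n/2$.

Consider the event that both medians of $Y$ lie strictly between the medians of $X$. Counting the interleavings of the components of $X$ and $Y$, its probability is

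$$\binom{n-2}{n/2-1}^2\Big/\binom{2n}{n}\ \ge\ \frac1{32n}.$$

Here we used $\binom{2k}k\ge4^k/(2\sqrt k)$. This event is independent of the ordering of $X$. Hence, if two assignments differ on at least a quarter of the orderings, their DMs disagree on at least a fraction $1/(128n)>4\varepsilon$ of the pairs.

It follows that the assignments with which a fixed function has disagreement at most $2\varepsilon$ lie in a Hamming ball of relative radius $1/4$. The binary entropy of $1/4$ is less than $0.82$. There are thus at most $2^{0.82\,n!}$ such assignments, and at most $2^{0.82D}$ simple ones.

*Statement 1.* Draw a simple assignment uniformly. Fix the random choices of the procedure so that it still succeeds with probability at least $2/3$. With $q$ queries, it has at most $2^q$ possible outputs. Therefore $2^q\,2^{0.82D}\ge\frac23\,2^D$, which gives the bound.

*Statement 2.* Use (5), and round the capacity values to inverse polynomial precision. By Proposition 1 and Markov's inequality, this produces a family of $\exp(O(2^n\log n))$ models such that every regular model orders all but a fraction $\varepsilon$ of the pairs like some member of the family.

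Draw $\sigma$ uniformly among all assignments. The probability that some regular model has disagreement less than $\varepsilon$ is at most

$$\exp(O(2^n\log n))\,2^{-0.18\,n!}=o(1).$$

The procedure must therefore accept with probability at most $1/3+o(1)$. For a uniform simple assignment, it must accept with probability at least $2/3$.

Now draw $M$ independent alternatives. Unless two of them have the same set of $n/2$ best criteria, their bits are independent and uniform in both experiments. The observations then have the same distribution. Such a coincidence has probability at most $M^2/(2D)$. Hence $M^2/(2D)\ge1/3-o(1)$, and $M\ge\sqrt D/2$ for large $n$. □
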